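\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\var}{\operatorname{var}}

\title{High-Dimensional Inference for Binary Regression\\ with Hidden Confounding and No Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for high-dimensional generalized linear models with hidden confounders have relied on very sparse coefficients. We show that for binary responses sparsity can be dropped altogether. When the confounders have a non-vanishing effect on the response, we construct uniformly valid confidence intervals of length $O(n^{-1/2})$ for an individual coefficient. The coefficient vector may be any vector of bounded Euclidean norm, the idiosyncratic noise is a mixing sequence with unknown distribution, and the dimension $p\ge n^{3/2}$ may exceed every power of $n$. The method uses the variation of the confounders to measure how the undetectable coefficients deform the link function. It works for the logistic link and for every other link in a broad smooth class, with one exception. For the probit link, no uniformly consistent estimator exists once $p\gg n^2$.
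\end{abstract}

\noindent\textbf{Keywords:} High-dimensional inference; Logistic regression; Unmeasured confounder; Dense coefficients; Edgeworth expansion.

\section{Introduction}

Inference for one coefficient of a high-dimensional generalized linear model is usually based on a penalized estimator followed by a bias correction (van de Geer et al., 2014; Ning and Liu, 2017; Cai et al., 2023). With $n$ observations and $p$ covariates, these methods allow $o(\sqrt n/\log p)$ nonzero coefficients. Observational data add a second difficulty, since unmeasured variables may affect both the covariates and the response. Ouyang et al.\ (2023) treated the two together. They linked the covariates to the confounders by a factor model, estimated the confounders, and proved asymptotic normality of a debiased estimator when
\begin{equation}\label{eq:otx}
(s_\eta\vee s_w)\bigl(n^{-1/2}\log p+p^{-1}n^{1/2}\log n\bigr)\to0 .
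\end{equation}
Here $s_\eta$ is the sparsity of the regression coefficients and $s_w$ is that of a decorrelating vector.

Condition \eqref{eq:otx} is hard to defend in genetics, a principal application of the model, where a trait may depend on a very large number of small effects (Boyle et al., 2017). In a linear model such effects can be absorbed into the error term. In a binary regression they cannot, because omitting a variable attenuates the remaining coefficients even if it is independent of all other covariates (Gail et al., 1984). To undo the attenuation one needs the variance of the omitted signal. When $p\gg n^2$, however, a dense signal of constant size cannot even be detected from its association with the covariates (Ingster et al., 2010). This suggests that sparsity is indispensable.

We prove that it is not. Suppose that the confounders have a non-vanishing effect on the response and that the noise in the factor model is a mixing sequence. Theorem~\ref{thm:normal} gives an asymptotically normal estimator with standard error of order $n^{-1/2}$, uniformly over a Euclidean ball of coefficients. No condition is placed on $s_\eta$ or $s_w$. The covariates need not be Gaussian, and their covariance is unknown. Among the links that we consider, the theorem excludes only the probit, and Theorem~\ref{thm:lower} shows that this exclusion is necessary. It also shows that the confounders help: the parametric rate is lost when their effect tends to zero.

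The idea is to split the linear predictor into a part that screening can find and a remainder made of small terms. The remainder is nearly Gaussian, so it replaces the link by a smoothed link, which finitely many parameters describe up to an error $o(n^{-1/2})$. The confounders are recovered accurately from the covariates. As they move the linear predictor over an interval, they reveal the shape of the smoothed link and hence the attenuation. The main technical obstacle is that the retained part and the remainder are dependent, and for non-Gaussian noise no linear adjustment makes them independent. We cut the sequence of covariates at random positions, so that the coefficients near the cuts have small norm. We then prove that the resulting bias is of \emph{third} order in that norm.

Section~\ref{sec:model} introduces the model and reviews related work. Section~\ref{sec:method} describes the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

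\section{Binary Regression with Hidden Confounding}\label{sec:model}

We first specify the model and then compare it with settings that have been studied before.

\subsection{Problem Setup}

We observe $n$ independent copies of $(y,X)\in\{0,1\}\times\RR^p$. With an unmeasured confounder $U\in\RR^K$, the model is
\begin{equation}\label{eq:model}
P(y=1\mid X,U)=\mu(\alpha+\gamma^\T X+\beta^\T U),\qquad X=W^\T U+E .
\end{equation}
The distribution function $\mu$ is known, and we call it the link. The loading matrix $W\in\RR^{K\times p}$ has columns $W_j$, and the noise $E$ is independent of $U$. For a given index $j_0$, the parameter of interest is $\theta=\gamma_{j_0}$. The linear predictor can be written as
\[
\alpha+b^\T U+\gamma^\T E,\qquad b=\beta+W\gamma ,
\]
so $b$ is the total effect of the confounders. The covariates have a known order, such as position along a genome, and the dependence between $E_i$ and $E_j$ decays with $|i-j|$.

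\begin{example}[Logistic Regression]
Here $\mu(t)=e^t/(1+e^t)$, and $\theta$ is a conditional log odds ratio.
\end{example}

\begin{example}[Complementary Log-Log Regression]
Here $\mu(t)=1-\exp(-e^t)$.
\end{example}

\begin{example}[Probit Regression]
Here $\mu$ is a normal distribution function, for instance the standard one $\Phi$. If $Z\sim N(0,1)$, then $\EE\,\Phi(t+\sqrt vZ)=\Phi(t/\sqrt{1+v})$. An omitted Gaussian term therefore rescales the coefficients and leaves no other trace.
\end{example}

\subsection{Related Results in Existing Literature}

For linear models with hidden confounding, \'Cevid et al.\ (2020), Guo et al.\ (2022) and Fan et al.\ (2024) developed estimation and inference by spectral transformation or factor adjustment. Model \eqref{eq:model} follows Ouyang et al.\ (2023). Wang and Shah (2025) allowed general links and weaker confounders, and gave a significance test. All of these works assume sparse coefficients.

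Dense coefficients have been studied without confounding. In the Gaussian linear model, Bradic et al.\ (2022) obtained the parametric rate when one row of the precision matrix is sparse enough. For generalized linear models the available theory mainly concerns $p\asymp n$. Sur and Cand\`es (2019) analyzed the logistic maximum likelihood estimator in this regime. Chen et al.\ (2024) constructed root-$n$ moment estimators at every fixed ratio $p/n$ for Gaussian covariates with known covariance, and extended them to other designs under further conditions on the coefficients. They recover the signal strength from a quadratic statistic in the covariates, which is uninformative when $p\gg n^2$.

The shape of a link is known to carry identifying information. K\"uchenhoff (1995) and Shklyar (2015) used it for logistic regression with Gaussian measurement error, and Kong et al.\ (2022) for a binary outcome with a latent confounder. These are identification results in fixed dimension. Sawaya et al.\ (2023) estimated the signal strength from moments of the response when $p\asymp n$, for a class of asymmetric links that excludes the logistic one. Adding shape parameters to a link goes back at least to Pregibon (1980). We borrow this principle. In our setting the omitted variable is neither Gaussian nor independent of the regressors, and both departures must be controlled to accuracy $o(n^{-1/2})$ uniformly in $\gamma$.

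\section{Estimation Method}\label{sec:method}

Split the sample into five folds of size $N=\lfloor n/5\rfloor$, and write $\PP_k$ for the average over fold $k$. We use
\[
L=\lceil n^{7/20}\rceil,\qquad \delta=n^{-1/20},\qquad J=30 .
\]
Throughout, $\|\cdot\|$ is the Euclidean or operator norm. If a matrix to be inverted is singular, the output is defined arbitrarily.

\medskip
\emph{Estimation of the Confounders:} Let $\hat K$ be the number of singular values of the $N\times p$ covariate matrix of fold 1 that exceed $n^{3/8}p^{1/2}$. Let the columns of $\Xi$ be the corresponding right singular vectors. For an observation in any later fold, set
\[
\hat U=p^{-1/2}\Xi^\T X,\qquad \hat E=X-\hat W^\T\hat U,\qquad\text{where } \hat W=(\PP_2\hat U\hat U^\T)^{-1}\PP_2\hat UX^\T .
\]

\emph{Screening of Randomly Shifted Blocks:} Draw $k_0$ uniformly from $\{0,\dots,L-1\}$, independently of the data. The \emph{cuts} $k_0+kL+1/2$, $k\in\mathbb Z$, divide $\{1,\dots,p\}$ into blocks of length at most $L$. Let $\hat s=\PP_2(y\hat E)$. Retain the block that contains $j_0$, and every block $B$ with $\|\hat s_B\|>\delta$. Let $S$ be the union of the retained blocks, and put $\hat V=(1,\hat U^\T,\hat E_S^\T)^\T$.

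\medskip
\emph{Initial Estimator with a Smoothed Link:} For $\kappa=(v,c_3,\dots,c_J)$ with $v\ge0$, define
\[
F_\kappa(t)=\EE\Bigl\{\mu(t+\sqrt vZ)+\sum_{k=3}^Jc_k\,\mu^{(k)}(t+\sqrt vZ)\Bigr\},\qquad Z\sim N(0,1).
\]
We write $F_v$ when all $c_k$ vanish. For $\eta=(\phi,\kappa)$ let $f_\eta(x)=F_\kappa(\phi^\T x)$. Given a large constant $\Lambda$, compute
\[
\hat\eta\in\operatorname*{argmin}_{\eta\in\Theta}\PP_3\{y-f_\eta(\hat V)\}^2,\qquad
\Theta=\Bigl\{\|\phi\|\le\Lambda,\ 0\le v\le\Lambda,\ \max_k|c_k|\le1/\log n\Bigr\}.
\]
Let $\hat\phi_S$ be the fitted coefficient of $\hat E_S$, and let $\hat\theta$ be its entry at $j_0$.

\medskip
\emph{A One-Step Estimator:} Let $\nabla$ denote the gradient in $\eta$, and let $e_\theta$ be the coordinate vector with $e_\theta^\T\hat\eta=\hat\theta$. Define
\[
\hat\cI=\PP_4\{\nabla f_{\hat\eta}(\hat V)\nabla f_{\hat\eta}(\hat V)^\T\},\qquad \hat w=\hat\cI^{-1}e_\theta,\qquad
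\psi=\hat w^\T\nabla f_{\hat\eta}(\hat V)\{y-f_{\hat\eta}(\hat V)\}.
\]
The final estimator and its variance estimate are
\[
\tilde\theta=\hat\theta+\PP_5\psi,\qquad \hat\sigma^2=\PP_5\psi^2-(\PP_5\psi)^2 .
\]
The confidence interval at level $1-a$ is
\begin{equation}\label{eq:ci}
\tilde\theta\pm N^{-1/2}\hat\sigma\,\Phi^{-1}(1-a/2).
\end{equation}

\section{Theoretical Results}\label{sec:theory}

Let $M$ be a large constant and $\Sigma=\operatorname{cov}(E)$. We begin with conditions on the factor model.

\begin{assumption}\label{as:factor}
(a) $1\le K\le M$. The vectors $U$ and $E$ are independent and centered, $\operatorname{cov}(U)=I_K$, and $\|U_k\|_{L^q},\|E_j\|_{L^q}\le Mq$ for all $k$, $j$ and $q\ge1$. On the ball $\{\|u\|\le1/M\}$, the law of $U$ is at least $1/M$ times Lebesgue measure.

(b) $\max_j\|W_j\|\le M$ and $\lambda_{\min}(WW^\T)\ge p/M$.

(c) $\lambda_{\min}(\Sigma)\ge1/M$. For all $j$ and $k\ge1$, the joint law of $(E_i)_{i\le j}$ and $(E_i)_{i\ge j+k}$ is within $Me^{-k/M}$ in total variation of the product of its two marginals.
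\end{assumption}

Part (b) is the usual pervasiveness condition. The second half of (c) is geometric $\beta$-mixing. It covers finitely dependent sequences, stable Gaussian autoregressions, and hidden Markov models with a uniformly mixing chain. The noise may be discrete and need not be stationary. We next give conditions on the regression.

\begin{assumption}\label{as:glm}
(a) The link $\mu$ is real analytic, and $\mu'$ is a positive Schwartz function.

(b) $|\alpha|\le M$, $\|\gamma\|\le M$ and $\|b\|\le M$.

(c) $\|b\|\ge\rho$.
\end{assumption}

All three examples satisfy (a). Part (b) amounts to a bounded second moment of the linear predictor, and it is the only restriction on $\gamma$. Let $\cP(M,\rho)$ be the class of models \eqref{eq:model} that satisfy both assumptions. In the next three results $M$, $\rho>0$ and $\mu$ are fixed, $\Lambda$ is a fixed constant that is large enough in terms of $M$, and
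\begin{equation}\label{eq:scaling}
n\to\infty,\qquad p\ge n^{3/2},\qquad \log p=n^{o(1)} .
\end{equation}
All probability statements are uniform over $\cP(M,\rho)$. The first result concerns the confounder estimates and the screening step. Put $V=(1,U^\T,E_S^\T)^\T$.

\begin{proposition}\label{prop:first}
With probability tending to one, folds 1 and 2 and the shift $k_0$ have the following properties.

(i) $\hat K=K$, $|S|\le Cn^{9/20}$, and $\|\gamma_B\|\le C\delta$ for every block $B$ that is not retained.

(ii) For a new observation, $\hat V=A(V+\zeta)$. The matrix $A$ is determined by folds 1 and 2 and $k_0$, satisfies $\|A\|+\|A^{-1}\|\le C$, and fixes the coordinate vectors indexed by $S$. Moreover $\EE\|\zeta\|^q\le C_qn^{-21q/40}$ for every $q\ge1$.
\end{proposition}

The regression on the retained covariates targets a projection. Define
\[
\gamma^\circ=\Sigma_{SS}^{-1}(\Sigma\gamma)_S,\qquad r=\gamma-\gamma^\circ,\qquad R=r^\T E,
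\]
where $\gamma^\circ$ is extended by zero outside $S$. Thus $R$ is the omitted signal. Its variance need not be small.

\begin{theorem}[Estimation consistency]\label{thm:cons}
If $\mu$ is not a normal distribution function, then
\[
|\hat\theta-\theta|+\|\hat\phi_S-\gamma^\circ_S\|+|\hat v-\var(R)|=o_p(n^{-1/4}).
\]
\end{theorem}

The next theorem is our main result.

\begin{theorem}[Asymptotic normality]\label{thm:normal}
If $\mu$ is not a normal distribution function, then
\[
\sup_{P\in\cP(M,\rho)}\ \sup_{x\in\RR}\Bigl|P\bigl\{\sqrt N(\tilde\theta-\theta)/\hat\sigma\le x\bigr\}-\Phi(x)\Bigr|\to0 .
\]
There are constants $0<c<C$ such that $c\le\hat\sigma\le C$ with probability tending to one. Hence the interval \eqref{eq:ci} has uniform asymptotic coverage $1-a$ and length $O_p(n^{-1/2})$.
\end{theorem}

Theorem~\ref{thm:normal} has three hypotheses that the sparse theory does not need: a non-normal link, mixing noise, and a confounder effect. None of them can simply be removed. Below, the infimum is over all estimators, including randomized ones.

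\begin{theorem}[Impossibility]\label{thm:lower}
Let $p/n^2\to\infty$ and $0\le\rho\le1$, and let $M$ be large enough in terms of $\mu$.

(i) If $\mu$ is a normal distribution function, then
\[
\liminf_{n\to\infty}\ \inf_{\check\theta}\sup_{P\in\cP(M,\rho)}P(|\check\theta-\theta|\ge1/2)\ge1/2 .
\]

(ii) The same bound holds for the logistic link if Assumption~\ref{as:factor}(c) is replaced by $\Sigma=I_p$.

(iii) For the logistic link there is a constant $c>0$ such that, with $\rho$ allowed to depend on $n$,
\[
\liminf_{n\to\infty}\ \inf_{\check\theta}\sup_{P\in\cP(M,\rho)}P\bigl\{|\check\theta-\theta|\ge c\min(n^{-1/2}\rho^{-2},\,n^{-1/6})\bigr\}\ge1/3 .
\]
\end{theorem}

For $p\gg n^2$, Theorems~\ref{thm:normal} and~\ref{thm:lower}(i) classify all links that satisfy Assumption~\ref{as:glm}(a). The probit admits no uniformly consistent estimator, and every other link admits root-$n$ inference.

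\begin{remark}
The noise used in Theorem~\ref{thm:lower}(ii) satisfies the weak correlation conditions in Assumption 1 of Ouyang et al.\ (2023). Conditions on covariances and moments are therefore not enough once sparsity is dropped. A sum of many small terms must also be nearly Gaussian, which is what mixing provides.
\end{remark}

\begin{remark}
The block length has to meet two demands. The coefficients near the cuts have norm about $L^{-1/2}$, and the fitted model has about $L\delta^{-2}$ parameters, a number that our argument needs to be $o(\sqrt n)$. If the bias caused by the cuts were of first or second order in $L^{-1/2}$, no choice of $L$ would make it $o(n^{-1/2})$. Lemma~\ref{lem:cut} shows that it is of third order, which leaves the range $n^{1/3}\ll L\ll n^{1/2}$.
\end{remark}

\section{Discussion}\label{sec:disc}

In binary regression with pervasive hidden confounders, root-$n$ inference for an individual coefficient does not require sparsity. This remains true when almost none of the other coefficients can be estimated and their joint association with the response cannot be detected.

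The result establishes what is possible, and we do not propose the estimator for routine use. It requires a nonconvex minimization, it has many shape parameters, and its variance constant may be very large. We have not studied it numerically. It also relies on exact knowledge of the link. Some such reliance is unavoidable, since the logistic and probit links are numerically close after rescaling and yet fall on opposite sides of our classification. When the coefficients are known to be sparse, the method of Ouyang et al.\ (2023) remains preferable. Their theory also covers other response families and smaller $p$.

Several questions remain open. We do not know the smallest attainable asymptotic variance. The condition $p\ge n^{3/2}$ serves to make the error in $\hat U$ harmless, and we do not claim that it is sharp. Finally, our cutting argument uses a one-dimensional order, so dependence on a lattice or on an unknown graph needs another approach.

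\appendix
\section*{Appendix A. Preliminaries}

Constants $c,C$ depend only on $M,\rho,\mu,\Lambda$, and $C_q$ may also depend on $q$. We take $n$ large. Put
\[
m=\lceil\log^2p\rceil=n^{o(1)},\qquad h=m/\sqrt L=n^{-7/40+o(1)} .
\]
Then $h=o(\delta)$, $h^2=o(n^{-1/4})$ and $h^3\le n^{-0.51}\le h^2$. A quantity is \emph{negligible} if it is $O(p^{-a})$ for every $a>0$. We write $\approx$ for equality up to a negligible error. In particular $e^{-cm}\approx0$.

\begin{lemma}[Consequences of mixing]\label{lem:mix}
(i) $\|x^\T E\|_{L^q}\le C_q\|x\|$ for all $x\in\RR^p$ and $q\ge1$. In particular $\|\Sigma\|\le C$.

(ii) Let $I_1,I_2$ be index sets at distance at least $m$. Suppose that $g(U,E_{I_1},E_{I_2})$ has $L^2$ norm at most $a$, both under the true law and under the law that makes $U$, $E_{I_1}$ and $E_{I_2}$ independent. Then its two expectations differ by $a$ times a negligible quantity.

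(iii) For every index set $S$ and all $i,j\in S$, $|\Sigma_{ij}|+|(\Sigma_{SS}^{-1})_{ij}|\le Ce^{-c|i-j|}$.
\end{lemma}

We call an application of (ii) \emph{decoupling}. We also use the following \emph{truncation bound}, which follows from the Cauchy--Schwarz inequality. If $\|Y\|_{L^4}\le C\|Y\|_{L^2}$, then $\EE(Y^21_\Omega)\ge\EE Y^2/2$ for every event $\Omega$ with $P(\Omega^c)\le1/(4C^4)$.

Let $\cN_k$ be the set of indices within distance $km$ of a cut. Each index lies in $\cN_6$ with probability at most $12m/L$. By Markov's inequality, with probability at least $1-12M^2/m-12m/L\to1$,
\begin{equation}\label{eq:shift}
\|\gamma_{\cN_6}\|\le h\qquad\text{and}\qquad j_0\notin\cN_6 .
\end{equation}

In Appendices B, C and F.2--F.4 we condition on folds 1 and 2 and on $k_0$, and assume \eqref{eq:shift} and the conclusions of Proposition~\ref{prop:first}. Expectations then refer to a new observation. Replacing $\hat V$ by $A^{-1}\hat V$ and $\phi$ by $A^\T\phi$ leaves $\hat\phi_S$, $\hat\kappa$ and $\psi$ unchanged, because $A$ fixes the coordinate vectors indexed by $S$. We may therefore assume that $\hat V=V+\zeta$. The set $\Theta$ becomes a convex set on which $\|\phi\|\le C$.

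Since $\partial_vF_\kappa=F_\kappa''/2$, the function $F_\kappa(t)$ and each of its partial derivatives in $(t,\kappa)$ are bounded for $\eta\in\Theta$. By Lemma~\ref{lem:mix}(i), every derivative of fixed order of $f_\eta(V)$ along unit directions in $\eta$ has $L^q$ norm at most $C_q$. Taylor remainders in $\eta$ therefore carry no factor of the dimension.

\section*{Appendix B. Proof of Theorem~\ref{thm:cons}}

We first locate the coefficients of $R$. We have $r_{S^c}=\gamma_{S^c}$ and $r_S=-\Sigma_{SS}^{-1}\Sigma_{SS^c}\gamma_{S^c}$. By Lemma~\ref{lem:mix}(iii), the $(i,j)$ entry of $\Sigma_{SS}^{-1}\Sigma_{SS^c}$ is $O(e^{-c|i-j|})$. A cut lies between $i\in S$ and $j\notin S$, so this entry is negligible unless both indices are in $\cN_1$. Hence $\|r_S\|\le Ch$. With \eqref{eq:shift} and Proposition~\ref{prop:first}, this gives
\begin{equation}\label{eq:r}
\|r_{S\setminus\cN_1}\|\approx0,\qquad \gamma^\circ_{j_0}\approx\theta,\qquad \|r_{\cN_6}\|+\|\gamma^\circ_{\cN_6}\|\le Ch,\qquad \max_B\|r_B\|\le C\delta .
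\end{equation}
Put $\phi^*=(\alpha,b,\gamma^\circ_S)$ and $t=\phi^{*\T}V$. The linear predictor equals $t+R$, and $\EE(RV)=0$. We use three lemmas, which are proved in Appendix F.

\begin{lemma}[Expansion of the smoothed link]\label{lem:edge}
There is $\kappa^*=(\var R,c_3^*,\dots,c_J^*)$ with $\max_k|c_k^*|\le1/\log n$ such that
\[
\sup_{x\in\RR}|\EE\mu(x+R)-F_{\kappa^*}(x)|\le n^{-0.51}.
\]
\end{lemma}

Let $\eta^*=(\phi^*,\kappa^*)$, $f^*=f_{\eta^*}(V)$, $\varepsilon=y-f^*$ and $\cI=\EE(\nabla f^*\nabla f^{*\T})$. The bounds on $\|A^{-1}\|$, $\|\phi^*\|$ and $\var R$ depend only on $M$. Hence $\eta^*\in\Theta$ when $\Lambda$ is large enough.

\begin{lemma}[Identification]\label{lem:id}
If $\mu$ is not a normal distribution function, then $\lambda_{\min}(\cI)\ge c$, and $\EE\{f_\eta(V)-f^*\}^2\ge c\|\eta-\eta^*\|^2$ for all $\eta\in\Theta$.
\end{lemma}

Let $w=\cI^{-1}e_\theta$, so that $\|w\|\le C$. Write $w=(w_\phi,w_\kappa)$ and $z=w_\phi^\T V$.

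\begin{lemma}[Bias caused by the cuts]\label{lem:cut}
Suppose that $\mu$ is not a normal distribution function. Let $\Gamma(t,z)$ be a function whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $C(1+|z|)$. Then

(i) $|\EE\{\varepsilon g(V)\}|\le Ch\|g(V)\|_{L^2}$ for every function $g$;

(ii) $\|\EE\{\varepsilon\,\Gamma(t,z)V\}\|\le Ch^2$;

(iii) $|\EE\{\varepsilon\,\Gamma(t,z)\}|\le C(h^3+n^{-0.51})$.
\end{lemma}

Write $F=F_{\kappa^*}$. We have $\nabla f^*=(F'(t)V,\partial_\kappa F(t))$ and $w^\T\nabla f^*=zF'(t)+w_\kappa^\T\partial_\kappa F(t)$. Each of the vectors $\nabla f^*$ and $\nabla^2f^*w$ consists of a block of the form $\Gamma(t,z)V$ and $J-1$ entries of the form $\Gamma(t,z)$. Lemma~\ref{lem:cut} thus gives
\begin{equation}\label{eq:score}
\|\EE(\varepsilon\nabla f^*)\|\le Ch^2,\qquad \|\EE(\varepsilon\nabla^2f^*)w\|\le Ch^2,\qquad |w^\T\EE(\varepsilon\nabla f^*)|\le Cn^{-0.51}.
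\end{equation}

For $\eta\in\Theta$, let $\Delta=\eta-\eta^*$ and $\cL_\eta=\{y-f_\eta(V)\}^2-\varepsilon^2$.

\emph{Lower Bound for $\EE\cL_\eta$:} We have $\EE\cL_\eta=\EE(f_\eta-f^*)^2-2\EE\{\varepsilon(f_\eta-f^*)\}$. The remainder $f_\eta-f^*-\Delta^\T\nabla f^*$ has $L^2$ norm at most $C\|\Delta\|^2$. By Lemma~\ref{lem:id}, Lemma~\ref{lem:cut}(i) and \eqref{eq:score},
\begin{equation}\label{eq:risk}
\EE\cL_\eta\ge(c-Ch)\|\Delta\|^2-Ch^2\|\Delta\| .
\end{equation}

\emph{Upper Bound at $\hat\eta$:} The variable $\cL_\eta$ is bounded, has variance at most $C\|\Delta\|^2$, and is $C\|V\|$-Lipschitz in $\eta$. The set $\Theta$ has an $n^{-2}$-net of log-cardinality at most $Cn^{9/20}\log n$. Put $a_n^2=n^{-11/20}\log n$. Bernstein's inequality on the net, together with $\PP_3\|V\|=O_p(\sqrt n)$, shows that with probability tending to one
\[
|(\PP_3-\EE)\cL_\eta|\le C(a_n\|\Delta\|+a_n^2)\qquad\text{for all }\eta\in\Theta .
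\]
Replacing $V$ by $\hat V$ changes the squared loss by at most $C\|\zeta\|$, uniformly in $\eta$. The definition of $\hat\eta$ therefore gives $\PP_3\cL_{\hat\eta}\le C\PP_3\|\zeta\|=O_p(n^{-21/40})$. Combining these bounds with \eqref{eq:risk},
\begin{equation}\label{eq:pilot}
\|\hat\eta-\eta^*\|^2=O_p(h^4+a_n^2+n^{-21/40})=o_p(n^{-1/2}).
\end{equation}
Since $\gamma^\circ_{j_0}\approx\theta$, the theorem follows. \qed

\section*{Appendix C. Proof of Theorem~\ref{thm:normal}}

Let $\hat\Delta=\hat\eta-\eta^*$. Expectations below hold $\hat\eta$ and $\hat w$ fixed.

\emph{The Direction $\hat w$:} We use Theorem 5.48 of Vershynin (2012). It states that if $g_1,\dots,g_N$ are independent with common second moment matrix $\Omega$, then
\[
\EE\Bigl\|N^{-1}\sum_ig_ig_i^\T-\Omega\Bigr\|\le\max(\|\Omega\|^{1/2}x,\,x^2),\qquad x^2=CN^{-1}\log N\ \EE\max_i\|g_i\|^2 .
\]
Take $g_i=\nabla f_{\hat\eta}(\hat V_i)$ on fold 4. Then $\EE\max_i\|g_i\|^2\le C_qn^{9/20+2/q}$, and $q=100$ gives $x=o(n^{-1/4})$. Also $\|\Omega-\cI\|\le C(\|\hat\Delta\|+n^{-21/40})$. By \eqref{eq:pilot} and Lemma~\ref{lem:id},
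\[
\|\hat w-w\|=o_p(n^{-1/4}).
\]

\emph{The Mean of $\psi$:} Let $\Psi(\eta)=\EE[\nabla f_\eta(V)\{y-f_\eta(V)\}]$. Taylor's theorem gives, in Euclidean norm,
\[
\Psi(\hat\eta)=\EE(\varepsilon\nabla f^*)-\cI\hat\Delta+\EE(\varepsilon\nabla^2f^*)\hat\Delta+O(\|\hat\Delta\|^2).
\]
By \eqref{eq:score} and \eqref{eq:pilot}, $\|\Psi(\hat\eta)\|=o_p(n^{-1/4})$ and
\[
w^\T\Psi(\hat\eta)=-e_\theta^\T\hat\Delta+O\bigl(n^{-0.51}+h^2\|\hat\Delta\|+\|\hat\Delta\|^2\bigr)=\theta-\hat\theta+o_p(n^{-1/2}).
\]
Replacing $w$ by $\hat w$ costs at most $\|\hat w-w\|\,\|\Psi(\hat\eta)\|=o_p(n^{-1/2})$. Replacing $V$ by $\hat V$ costs $O_p(n^{-21/40})$. Thus $\EE\psi=\theta-\hat\theta+o_p(n^{-1/2})$, and
\begin{equation}\label{eq:lin}
\tilde\theta-\theta=(\PP_5-\EE)\psi+o_p(n^{-1/2}).
\end{equation}

\emph{The Variance of $\psi$:} Let $Y=\hat w^\T\nabla f_{\hat\eta}(\hat V)$, which is a function of $X$. With probability tending to one, $\EE Y^4\le C$ and $\EE\psi^4\le C$. Also $\EE Y^2=e_\theta^\T\cI^{-1}e_\theta+o_p(1)\ge c$, since $\|\cI\|\le C$. The conditional variance $\var(y\mid X,U)$ is bounded below on $\{|t+R|\le C\}$. By the truncation bound,
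\[
\var\psi\ge\EE\{Y^2\var(y\mid X,U)\}\ge c .
\]
Given the first four folds and $k_0$, the values of $\psi$ on fold 5 are independent and identically distributed. Chebyshev's inequality gives $\hat\sigma^2-\var\psi=o_p(1)$. The Berry--Esseen theorem and \eqref{eq:lin} complete the proof. \qed

\section*{Appendix D. Proof of Theorem~\ref{thm:lower}}

Take $K=1$ and $W=(1,\dots,1)$, and let $U$ and $E_{j_0}$ be standard normal. For a unit vector $u\in\RR^{p-1}$, put
\[
E_{-j_0}=(I-uu^\T)Z+uG,\qquad \gamma_{-j_0}=\tau u .
\]
Here $Z\sim N(0,I_{p-1})$, the scalar $G$ has mean $0$ and variance $1$, and $U,E_{j_0},Z,G$ are independent. Then $\Sigma=I_p$, and $E\sim N(0,I_p)$ if $G$ is normal. Choose $\beta$ so that $b=\theta$. With $x=U+E_{j_0}$, the linear predictor is $\alpha+\theta x+\tau G$, and
\begin{equation}\label{eq:reduced}
P(y=1\mid U,E_{j_0})=\EE_G\,\mu(\alpha+\theta x+\tau G).
\end{equation}
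Give $u$ the uniform prior. We may reveal $U$ and $E$ to the statistician, since they determine $X$.

\emph{Reduction to \eqref{eq:reduced}:} Condition on all the $(y_i,U_i,E_{ij_0},G_i)$, and let $g=(G_1,\dots,G_n)^\T$. The law of the $n\times(p-1)$ matrix with rows $E_{i,-j_0}^\T$ is invariant under right multiplication by orthogonal matrices. It is therefore obtained from the law of its Gram matrix by a fixed Markov kernel. The Gram matrix is $Q+gg^\T$, where $Q$ is an $n\times n$ standard Wishart matrix with $k=p-2$ degrees of freedom.

The density of $Q$ is proportional to $(\det Q)^{(k-n-1)/2}e^{-\operatorname{tr}Q/2}$. Extended by zero, it is continuously differentiable on the symmetric matrices. Its logarithmic derivative along $gg^\T$ is
\[
\tfrac12\bigl\{(k-n-1)\,g^\T Q^{-1}g-\|g\|^2\bigr\}.
\]
Since $\|g\|^2/(g^\T Q^{-1}g)\sim\chi^2_{k-n+1}$, this variable has mean zero and variance $\|g\|^4/\{2(k-n-3)\}$. Integrating along the segment from $0$ to $gg^\T$, the laws of $Q+gg^\T$ and $Q$ are within $C\|g\|^2/\sqrt p$ in total variation. Now $\EE\|g\|^2=n$. Up to an error $Cn/\sqrt p\to0$, the matrix is thus independent of the $(y_i,U_i,E_{ij_0})$, and its law does not depend on $\theta$, $\tau$ or the law of $G$.

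By Le Cam's method, it remains to find two choices of $(\theta,\tau)$ that give equal or close functions \eqref{eq:reduced}.

\emph{Part (i):} Let $\mu(t)=\Phi\{(t-t_0)/\sigma\}$, $\alpha=t_0$ and $G\sim N(0,1)$. Both $(\theta,\tau)=(1,0)$ and $(2,\sqrt3\sigma)$ give $\Phi(x/\sigma)$.

\emph{Part (ii):} Let $\alpha=0$, and let $G$ have density $\{2\cosh(\pi g/2)\}^{-1}$. This law has variance one, exponential tails and characteristic function $1/\cosh\omega$. A logistic variable $\xi$ has characteristic function $\pi\omega/\sinh(\pi\omega)$, so $\xi-\pi G$ has the law of $2\xi$. Both $(\theta,\tau)=(1,0)$ and $(2,\pi)$ therefore give $\mu(x)$.

\emph{Part (iii):} Let $\alpha=0$ and $G\sim N(0,1)$. For a small constant $c_0$, put
\[
\theta_0=\max(\rho,n^{-1/6}),\qquad v=c_0n^{-1/2}\theta_0^{-3}\le c_0,\qquad \lambda=\mu'(0)/F_v'(0).
\]
Since $F_v'(0)=1/4-v/16+O(v^2)$, we have $\lambda>1$ and $\lambda-1\asymp v$. Compare $(\theta_0,0)$ with $(\lambda\theta_0,\sqrt v)$. The function $D(s)=F_v(\lambda s)-\mu(s)$ is odd, $D'(0)=0$, and $\sup|D'''|\le Cv$ because $\mu'$ is a Schwartz function. Hence $|D(s)|\le Cv|s|^3$. The $\chi^2$ divergence for one observation is
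\[
\EE\frac{D(\theta_0x)^2}{\mu(\theta_0x)\{1-\mu(\theta_0x)\}}\le Cv^2\theta_0^6=\frac{Cc_0^2}{n}.
\]
For small $c_0$, the two sample laws are within $1/4$ in total variation. The two values of $\theta$ differ by $(\lambda-1)\theta_0\asymp n^{-1/2}\theta_0^{-2}$, which is the stated rate. \qed

\section*{Appendix E. Proof of Proposition~\ref{prop:first}}

\emph{Factors:} Write the covariate matrix of fold 1 as $\mathbf X=\mathbf UW+\mathbf E$. We have
\[
\EE\|\mathbf E\|^4\le\EE\|\mathbf E\mathbf E^\T\|_F^2\le N\EE\|E\|^4+N^2\operatorname{tr}\Sigma^2\le Cnp^2 ,
\]
so $\|\mathbf E\|=O_p(n^{1/4}p^{1/2})$. Let $\sigma_K$ denote the $K$th singular value. Since $\mathbf U^\T\mathbf U/N=I_K+o_p(1)$, we have $\sigma_K(\mathbf UW)\ge c\sqrt{np}$ with probability tending to one. Weyl's inequality then gives $\hat K=K$.

For a new observation, $\hat U=HU+\nu$ with $H=p^{-1/2}\Xi^\T W^\T$ and $\nu=p^{-1/2}\Xi^\T E$. Clearly $\|H\|\le M$. Moreover
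\[
\sqrt p\,\|\mathbf U\|\,\sigma_K(H)\ge\sigma_K(\mathbf UW\Xi)\ge\sigma_K(\mathbf X)-\|\mathbf E\|\ge\sigma_K(\mathbf UW)-2\|\mathbf E\| ,
\]
so $\|H^{-1}\|\le C$. By Lemma~\ref{lem:mix}(i), $\EE\|\nu\|^q\le C_qp^{-q/2}$.

\emph{Loadings and Marginal Covariances:} The variables $U_kE_j$, $yE_j$ and $E_j^2$ have $L^q$ norms at most $Cq^2$. The Marcinkiewicz--Zygmund inequality states that $\|(\PP_2-\EE)Y\|_{L^q}\le C\sqrt{q/N}\|Y\|_{L^q}$ for $q\ge2$. With $q=\log p$, it shows that the averages of these variables are within $O_p(n^{-0.49})$ of their means, simultaneously in $j$ and $k$. Now
\[
X_j=W_j^\T H^{-1}\hat U+(E_j-W_j^\T H^{-1}\nu),
\]
where $\PP_2\|\nu\|^2=O_p(1/p)$ and $\PP_2\hat U\hat U^\T=HH^\T+o_p(1)$. Substitute this into the definitions of $\hat W$ and $\hat s$, and bound the terms in $\nu$ by the Cauchy--Schwarz inequality. With $s=\EE(yE)$ we obtain
\begin{equation}\label{eq:load}
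\max_j\|\hat W_j-H^{-\T}W_j\|+\max_j|\hat s_j-s_j|=O_p(n^{-0.49}).
\end{equation}

\emph{Screening:} By \eqref{eq:load}, $\max_B\|\hat s_B-s_B\|\le\delta/2$ with probability tending to one. Since $\|s\|^2\le\|\Sigma\|\le C$, at most $C\delta^{-2}$ blocks are retained. Hence $|S|\le CL\delta^{-2}\le Cn^{9/20}$.

Let $B$ be a block that is not retained, so that $\|s_B\|\le2\delta$. Put $B'=B\setminus\cN_1$, $Y=\gamma_{B'}^\T E_{B'}$ and $T=\alpha+b^\T U+\gamma_{B^c}^\T E_{B^c}$. By \eqref{eq:shift}, the linear predictor is within $Ch$ of $T+Y$ in $L^2$. By decoupling, $\EE\{Y\mu(T)\}$ is $\|\gamma_{B'}\|$ times a negligible quantity. Therefore
\[
\gamma_{B'}^\T s_{B'}\ge\EE[Y\{\mu(T+Y)-\mu(T)\}]-Ch\|\gamma_{B'}\| .
\]
The integrand is nonnegative, and it is at least $cY^2$ on $\{|T|+|Y|\le C\}$. By the truncation bound, its mean is at least $c\|\gamma_{B'}\|^2$. Thus $\|\gamma_{B'}\|\le C(\delta+h)$, and \eqref{eq:shift} gives $\|\gamma_B\|\le C\delta$. This proves (i).

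For (ii), note that $\hat E_S=E_S+(W_S^\T-\hat W_S^\T H)U-\hat W_S^\T\nu$. Take
\[
A=\begin{pmatrix}1&0&0\\0&H&0\\0&W_S^\T-\hat W_S^\T H&I\end{pmatrix},\qquad
\zeta=A^{-1}\begin{pmatrix}0\\ \nu\\-\hat W_S^\T\nu\end{pmatrix}.
\]
By \eqref{eq:load}, the off-diagonal block has norm $O_p(|S|^{1/2}n^{-0.49})=o_p(1)$, and $\|\hat W_S\|\le C|S|^{1/2}$. Finally $(|S|/p)^{1/2}\le Cn^{-21/40}$ by \eqref{eq:scaling}. \qed

\section*{Appendix F. Proofs of Lemmas}

\subsection*{F.1 Proof of Lemma~\ref{lem:mix}}

If two laws are within $\epsilon$ in total variation and $g$ has $L^2$ norm at most $a$ under both, its two means differ by at most $Ca\sqrt\epsilon$.

(i) Consider a joint cumulant of $E_{j_1},\dots,E_{j_k}$, and let $l$ be the largest gap between consecutive indices. The cumulant is a polynomial in mixed moments, and it would vanish if the variables on the two sides of this gap were independent. It is therefore $O(e^{-l/(2M)})$, with a constant depending on $k$. This bound is summable over any $k-1$ of the indices. By the arithmetic--geometric mean inequality, the $k$th cumulant of $x^\T E$ is at most $C_k\sum_j|x_j|^k\le C_k\|x\|^k$ in absolute value, for $k\ge2$. The bound on the moments follows.

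(ii) List $I_1\cup I_2$ in increasing order and divide it into maximal runs that belong to one of the two sets. There are at most $p$ runs, separated by gaps of at least $m$. By induction on their number, their joint law is within $pMe^{-m/M}$ of the product of their laws. The same holds for the runs of $I_1$ alone and of $I_2$ alone. The two laws in the statement are thus within $3pMe^{-m/M}\approx0$.

(iii) The bound on $\Sigma_{ij}$ is the case $k=2$ above. For the inverse we use the argument of Combes and Thomas (1973). Let $D=\operatorname{diag}(e^{aj})_{j\in S}$. For small $|a|$, the absolute row and column sums of $D\Sigma_{SS}D^{-1}-\Sigma_{SS}$ are at most $C|a|\le1/(2M)$. Hence $\|D\Sigma_{SS}^{-1}D^{-1}\|\le2M$. Use both signs of $a$. \qed

\subsection*{F.2 Proof of Lemma~\ref{lem:edge}}

We derive a differential equation for $\varphi(\omega)=\EE e^{i\omega R}$, following the method of Tikhomirov (1980). Expansions of this type for dependent sums are classical (G\"otze and Hipp, 1983). We prove the uniform version that we need.

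Fix $j$. Let $I_k=[j-km,j+km]$ and $\delta_j=\|r_{I_{J+1}}\|$. The interval $I_{J+1}$ meets at most two blocks, so $\delta_j\le C\delta$ by \eqref{eq:r}. Also $\sum_j\delta_j^2\le Cm$. Hence
\begin{equation}\label{eq:sumr}
\sum_j|r_j|\delta_j^{l}\le C\sqrt m\,\delta^{l-1}\qquad(1\le l\le J+1).
\end{equation}

\emph{Claim.} Let $k,l\ge0$ with $k+l\le J$. Let $Q$ be a real function of $E_{I_k}$ with $\|Q\|_{L^q}\le C_qa$ for all $q$. Then
\[
\EE(Qe^{i\omega R})=\pi_Q(i\omega)\varphi(\omega)+O\{a(\delta_j|\omega|)^{l+1}\},
\]
up to $a(1+|\omega|)^l$ times a negligible quantity. Here $\pi_Q$ is a real polynomial of degree at most $l$, with constant term $\EE Q$, whose coefficient of degree $d$ is $O(a\delta_j^d)$.

To prove this, let $Q_0=Q-\EE Q$ and $Y=r_{I_{k+1}}^\T E_{I_{k+1}}$. By decoupling, $\EE\{Q_0e^{i\omega(R-Y)}\}$ is $a$ times a negligible quantity. Expanding $e^{-i\omega Y}$, we get, up to that error,
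\[
\EE(Qe^{i\omega R})=(\EE Q)\varphi(\omega)-\sum_{d=1}^l\frac{(-i\omega)^d}{d!}\EE(Q_0Y^de^{i\omega R})+O\{a(\delta_j|\omega|)^{l+1}\}.
\]
For $l=0$ this is the claim. For $l\ge1$, apply the claim inductively to $Q_0Y^d$, with $(k+1,l-d,a\delta_j^d)$ in place of $(k,l,a)$.

Now take $Q=E_j$, $k=0$ and $l=J$. The linear coefficient of $\pi_Q$ is $\EE(E_jY)\approx\EE(E_jR)$. Multiply by $ir_j$, sum over $j$ and use \eqref{eq:sumr}. With $v=\var R$ and $T=(\sqrt m\delta)^{-1/3}=n^{1/60-o(1)}$, we obtain
\[
\varphi'(\omega)=\{-v\omega+\Pi'(\omega)\}\varphi(\omega)+O\{T^{-3J}(1+|\omega|)^{J+1}\}.
\]
Here $\Pi(\omega)=\sum_{k=3}^{J+1}a_k(i\omega)^k$, with real $a_k=O(T^{-3(k-2)})$. In particular $|\Pi|\le C$ on the complex disc of radius $T$. Solving the equation gives, for real $|\omega|\le T$,
\[
\varphi(\omega)=e^{-v\omega^2/2+\Pi(\omega)}+O\{T^{-3J}|\omega|(1+|\omega|)^{J+1}\}.
\]

Let $1+\sum_{k=3}^Jc_k^*(i\omega)^k$ be the Taylor polynomial of $e^{\Pi}$ of degree $J$. The $c_k^*$ are real. By Cauchy's estimates, $|c_k^*|\le CT^{-k}\le1/\log n$, and the Taylor remainder is at most $C(|\omega|/T)^{J+1}$ for $|\omega|\le T/2$. Put
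\[
D(\omega)=\varphi(\omega)-e^{-v\omega^2/2}\Bigl\{1+\sum_{k=3}^Jc_k^*(i\omega)^k\Bigr\}.
\]
For $|\omega|>T/2$, both terms of $D$ are at most $C(|\omega|/T)^{J+1}$ in modulus. Hence, for all real $\omega$,
\[
|D(\omega)|\le CT^{-J-1}|\omega|(1+|\omega|)^{J+1}.
\]
Write $\mu'(x)=\int e^{i\omega x}\chi(\omega)\,d\omega$, where $\chi$ is a Schwartz function. Then
\[
\EE\mu(x+R)-F_{\kappa^*}(x)=\int e^{i\omega x}\chi(\omega)\frac{D(\omega)}{i\omega}\,d\omega=O(T^{-31}).
\]
Since $31/60>0.51$, the lemma follows. \qed

\subsection*{F.3 Proof of Lemma~\ref{lem:id}}

We first study the finite-dimensional family $g_\tau(u)=F_\kappa(a+b^\T u)$ on the ball $\{\|u\|\le1/M\}$. In this proof $\tau=(a,b,\kappa)$ is a free parameter. Let $\xi$ have distribution function $\mu$, so that $F_v$ is the distribution function of $\xi+\sqrt vZ$. Every $F_v$ is real analytic, with $F_v'>0$. The variable $\xi$ has all moments, and a normal law is determined by its moments. Hence some cumulant of $\xi$ of order at least three is nonzero.

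\emph{Step 1: Injectivity when all $c_k$ vanish.} Suppose that $F_v(a+b^\T u)=F_{v^*}(a^*+b^{*\T}u)$ on the ball, with $b^*\ne0$. Differentiation gives $b=\lambda b^*$ with $\lambda>0$. By analyticity, $F_v(a+\lambda x)=F_{v^*}(a^*+x)$ for all real $x$. Thus $(\xi+\sqrt vZ-a)/\lambda$ and $\xi+\sqrt{v^*}Z-a^*$ have the same law. The nonzero cumulant forces $\lambda=1$. The means and variances then give $a=a^*$ and $v=v^*$.

\emph{Step 2: Injectivity of the derivative when all $c_k$ vanish.} Let $b\ne0$, $x=a+b^\T u$ and $q=F_v'$. Suppose that the derivative of $g_\tau$ along $\dot\tau$ vanishes on the ball:
\[
(\dot a+\dot b^\T u)q(x)+\tfrac12\dot v\,q'(x)+\sum_{k=3}^J\dot c_k\,q^{(k-1)}(x)=0 .
\]
Varying $u$ orthogonally to $b$ shows that $\dot b=\lambda b$ for some $\lambda$. The first factor is then $\dot a+\lambda(x-a)$, and the identity extends to all real $x$. The characteristic function $\hat q$ of $q$ therefore satisfies $\lambda\hat q'=\Pi\hat q$ for a polynomial $\Pi$.

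If $\lambda\ne0$, then $\hat q$ is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), such a characteristic function belongs to a normal law. This contradicts the nonzero cumulant. Hence $\lambda=0$ and $\Pi=0$, which gives $\dot\tau=0$.

\emph{Step 3: Compactness.} For every $C_1$ there is $c_1>0$ with the following property. If $\|\tau\|,\|\tau^*\|\le C_1$, $\|b^*\|\ge\rho$ and $|c_k|,|c_k^*|\le c_1$ for $3\le k\le J$, then, in $L^2$ of the ball,
\begin{equation}\label{eq:bilip}
\|g_\tau-g_{\tau^*}\|_{L^2}\ge c_1\|\tau-\tau^*\|,\qquad \|\dot\tau^\T\nabla g_{\tau^*}\|_{L^2}\ge c_1\|\dot\tau\|\quad\text{for all }\dot\tau .
\end{equation}
Otherwise, take counterexamples with $c_1\to0$ and pass to a convergent subsequence. In the limit all $c_k$ and $c_k^*$ vanish. A failure of the second inequality contradicts Step 2. A failure of the first contradicts Step 1 if the limits of $\tau$ and $\tau^*$ differ. If they agree, a limit of $(\tau-\tau^*)/\|\tau-\tau^*\|$ contradicts Step 2, because $g_\tau$ is continuously differentiable on the convex set $\{v\ge0\}$.

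\emph{Step 4: Growing dimension.} Write $\phi=(\phi_0,b,\phi_S)$ and condition on $E$. Then $f_\eta(V)=g_\tau(U)$ with $a=\phi_0+\phi_S^\T E_S$, and similarly for $\eta^*$. Let $\Omega=\{|a|+|a^*|\le C\}$, with $C$ so large that $P(\Omega)\ge1/2$ and the truncation bound applies to every affine function of $E_S$. This is possible by Lemma~\ref{lem:mix}(i) and $\lambda_{\min}(\Sigma)\ge1/M$. By Assumption~\ref{as:factor}(a) and \eqref{eq:bilip},
\[
\EE\{f_\eta(V)-f^*\}^2\ge c\,\EE\bigl[1_\Omega\{(a-a^*)^2+\|b-b^*\|^2+\|\kappa-\kappa^*\|^2\}\bigr]\ge c\|\eta-\eta^*\|^2 .
\]
The same argument, with $\dot a=\dot\phi_0+\dot\phi_S^\T E_S$ and the second inequality in \eqref{eq:bilip}, gives $\dot\eta^\T\cI\dot\eta\ge c\|\dot\eta\|^2$. \qed

\subsection*{F.4 Proof of Lemma~\ref{lem:cut}}

For an affine function of $(U,E)$, its \emph{part on $I$} is the sum of its terms in $E_j$ with $j\in I$. By \eqref{eq:r} and Lemma~\ref{lem:mix}(i), the parts of $t$ and $R$ on any subset of $\cN_6$ have $L^q$ norms at most $C_qh$.

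\emph{Step 1: The variable $z$ is small near the cuts.} Let $w_S$ be the coefficient of $E_S$ in $z$. Let $x$ be a unit vector supported on $S\cap\cN_4$. Since $\cI w=e_\theta$ and $j_0\notin\cN_4$,
\[
\EE\bigl[(x^\T E)F'(t)\{zF'(t)+w_\kappa^\T\partial_\kappa F(t)\}\bigr]=0 .
\]
Let $\bar t$ be $t$ minus its part on $\cN_6$. Replacing $t$ by $\bar t$ changes the expectation by $O(h)$. Let $z_5$ be the part of $z$ on $\cN_5$. The centered variable $x^\T E$ decouples from $(\bar t,z-z_5)$, and $(x^\T E,z_5)$ decouples from $\bar t$. Hence
\[
\EE\{F'(\bar t)^2\}\,\EE\{(x^\T E)z_5\}=O(h),\qquad \EE\{(x^\T E)z_5\}\approx x_S^\T\Sigma_{SS}w_S .
\]
We have $\EE F'(\bar t)^2\ge c$, because $F'=F_{v^*}'+O(1/\log n)$ and $F_{v^*}'$ is bounded below on compact sets. Thus the restriction of $\Sigma_{SS}w_S$ to $\cN_4$ has norm $O(h)$. By Lemma~\ref{lem:mix}(iii), the restriction of $w_S$ to $\cN_3$ also has norm $O(h)$.

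\emph{Step 2: Proof of (i).} Let $R_1$ be the part of $R$ on $\cN_1$, and $R_0$ its part on $S^c\setminus\cN_1$. The rest of $R$ is negligible by \eqref{eq:r}, and we drop it. Let $R',R_0',R_1'$ be the same variables computed from an independent copy of $E$. By Lemma~\ref{lem:edge},
\begin{equation}\label{eq:copy}
\EE\{\varepsilon g(V)\}=\EE[g(V)\{\mu(t+R)-\mu(t+R')\}]+O(n^{-0.51}\|g(V)\|_{L^2}).
\end{equation}
Replacing $R$ and $R'$ by $R_0$ and $R_0'$ costs at most $Ch\|g(V)\|_{L^2}$. Since $R_0$ decouples from $V$, this proves (i).

\emph{Step 3: Proof of (iii).} Let $\ell=(t,z)^\T$ and $\cH(\ell,R)=\Gamma(t,z)\mu(t+R)$. Let $\ell_1$ be the part of $\ell$ on $\cN_2$, and let $\ell_0=\ell-\ell_1$. Then $\ell_0$ decouples from $(R_0,R_1)$, and $(\ell_0,\ell_1)$ decouples from $R_0$. Consider the double difference
\begin{align}
\mathcal D&=\cH(\ell,R)-\cH(\ell_0,R)-\cH(\ell,R_0)+\cH(\ell_0,R_0)\nonumber\\
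&=\int_0^1\!\!\int_0^1R_1\,\ell_1^\T(\partial_\ell\partial_R\cH)(\ell_0+a\ell_1,\,R_0+a'R_1)\,da\,da' .\label{eq:dd}
\end{align}
Define $\mathcal D'$ in the same way from $R_0'$ and $R_1'$. By decoupling, each of the last three terms of $\mathcal D$ has the same mean as its primed version, up to a negligible error. Hence
\[
\EE\cH(\ell,R)-\EE\cH(\ell,R')\approx\EE\mathcal D-\EE\mathcal D' .
\]

Let $(\bar\ell,\bar R)$ be $(\ell,R)$ minus its part on $\cN_3$. By Step 1, the variables $R_1$ and $\ell_1$ are $O(h)$ in every $L^q$. So is the difference between $(\bar\ell,\bar R)$ and the argument in \eqref{eq:dd}. The gradient of $\partial_\ell\partial_R\cH$ is bounded by $C(1+|z|)$. By H\"older's inequality,
\[
\EE\mathcal D=\EE\{R_1\ell_1^\T(\partial_\ell\partial_R\cH)(\bar\ell,\bar R)\}+O(h^3).
\]
The pair $(R_1,\ell_1)$ depends only on $E_{\cN_2}$, so it decouples from $(\bar\ell,\bar R)$. The first term is therefore $\EE(R_1\ell_1)^\T\,\EE(\partial_\ell\partial_R\cH)(\bar\ell,\bar R)$, up to a negligible error. Since $\EE(RV)=0$,
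\begin{equation}\label{eq:orth}
\EE(R_1\ell_1)\approx\EE(R\ell)-\EE(R_0\ell)-\EE(R_1\ell_0)\approx0 .
\end{equation}
Thus $\EE\mathcal D=O(h^3)$. The same argument gives $\EE\mathcal D'=O(h^3)$, because $\EE(R_1'\ell_1)=0$. With \eqref{eq:copy}, this proves (iii).

\emph{Step 4: Proof of (ii).} For a unit vector $x$ put $\tilde z=x^\T V$. Repeat Step 3 with $\ell=(t,z,\tilde z)^\T$ and $\cH=\tilde z\,\Gamma(t,z)\mu(t+R)$. The part $\tilde z_1$ of $\tilde z$ on $\cN_2$ is now only $O(1)$. In \eqref{eq:dd}, the terms from the first two coordinates of $\ell_1$ are $O(h^2)$ in $L^1$. The third term is $R_1\tilde z_1$ times a value of $\Gamma(t,z)\mu'(t+R)$, a function that does not involve $\tilde z$. Moving its argument to $(\bar\ell,\bar R)$ therefore costs $O(h^2)$. What remains has negligible mean, by decoupling and \eqref{eq:orth}. The primed term is treated in the same way. Take the supremum over $x$, and use \eqref{eq:copy} and $n^{-0.51}\le h^2$. \qed

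\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

E. A. Boyle, Y. I. Li and J. K. Pritchard (2017). An expanded view of complex traits: from polygenic to omnigenic. \emph{Cell} 169.

J. Bradic, J. Fan and Y. Zhu (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50.

T. T. Cai, Z. Guo and R. Ma (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118.

D. \'Cevid, P. B\"uhlmann and N. Meinshausen (2020). Spectral deconfounding via perturbed sparse linear models. \emph{J. Mach. Learn. Res.} 21.

X. Chen, L. Liu and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

J. M. Combes and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34.

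J. Fan, Z. Lou and M. Yu (2024). Are latent factor regression and sparse regression adequate? \emph{J. Amer. Statist. Assoc.} 119.

M. H. Gail, S. Wieand and S. Piantadosi (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika} 71.

F. G\"otze and C. Hipp (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64.

Z. Guo, D. \'Cevid and P. B\"uhlmann (2022). Doubly debiased lasso: high-dimensional inference under hidden confounding. \emph{Ann. Statist.} 50.

Y. I. Ingster, A. B. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.

D. Kong, S. Yang and L. Wang (2022). Identifiability of causal effects with multiple causes and a binary outcome. \emph{Biometrika} 109.

H. K\"uchenhoff (1995). The identification of logistic regression models with errors in the variables. \emph{Statist. Papers} 36.

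J. Marcinkiewicz (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44.

Y. Ning and H. Liu (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Ann. Statist.} 45.

J. Ouyang, K. M. Tan and G. Xu (2023). High-dimensional inference for generalized linear models with hidden confounding. \emph{J. Mach. Learn. Res.} 24.

D. Pregibon (1980). Goodness of link tests for generalized linear models. \emph{Appl. Statist.} 29.

K. Sawaya, Y. Uematsu and M. Imaizumi (2023). Moment-based adjustments of statistical inference in high-dimensional generalized linear models. arXiv preprint.

S. Shklyar (2015). Identifiability of logistic regression with homoscedastic error: Berkson model. \emph{Mod. Stoch. Theory Appl.} 2.

P. Sur and E. J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116.

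A. N. Tikhomirov (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25.

S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.

R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.

Y. Wang and R. D. Shah (2025). Latent confounding in high-dimensional nonlinear models. arXiv:2508.06274.

\endgroup
\end{document}
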